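\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem*{assumption}{Standing assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hH}{\widehat H}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Hessian Spectrum of Deep ReLU Models:\\ A Gaussian Formula in Place of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
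We study the squared loss of fully connected ReLU networks of any fixed depth, with all widths of order $d$ and labels produced by a target network. We prove that the Hessian at the target, whose trace is typically of order $d^2$, agrees to $o(d^2)$ in trace norm with an explicit expression in the means and covariances of the forward and backward signals. The weights need not be symmetric or random, and the inputs need not be Gaussian. We use only norm bounds, a Poincar\'e inequality and a mild regularity condition. As consequences, (a) the spectrum splits into a top eigenvalue, $O(d)$ outliers and a bulk, each described by an explicit operator; (b) for Gaussian targets of every depth the bulk has a limiting law, which we identify for the population loss and for sample sizes proportional to the number of parameters; (c) the Kronecker factorization behind K-FAC is asymptotically exact for wide outputs, but can miss a leading term for scalar outputs. The formula also holds at spurious minima of moderate loss, for shallow ReLU networks and for deep networks with smooth activations.
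\end{abstract}

\section{Introduction}

The Hessian of a trained neural network has a recognizable spectrum. Most eigenvalues crowd near zero, and a few lie orders of magnitude higher \cite{sagun,ghorbani,papyan}. This shape limits the step size of gradient methods, guides the design of preconditioners, and underlies attempts to explain generalization by flatness.

Exact descriptions of the full spectrum of nonlinear networks have relied on special weights and, mostly, on a single hidden layer. Arjevani and Field \cite{AF} treated shallow ReLU networks with an orthogonal $d\times d$ target. Using representations of the symmetric group, they showed that at the global minimum and at three families of spurious minima almost all eigenvalues are close to $\frac14\pm\frac1{2\pi}$, while about $d$ of them grow linearly in $d$. Random matrix theory covers shallow networks with independent random weights \cite{PW,BP}.

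We give a description that holds at any depth and needs neither symmetry nor independence. The network and its loss are
\begin{equation}\label{eq:net}
h_0=x,\quad z_\ell=W_\ell h_{\ell-1}+\theta_\ell,\quad h_\ell=\phi(z_\ell),\quad f_W(x)=a^\top h_L,\qquad
\cL(W)=\tfrac12\E\big(f_W(x)-f_*(x)\big)^2 .
\end{equation}
The variables are $W=(W_1,\dots,W_L)\in\R^P$. The readout $a$ and the biases $\theta_\ell$ are fixed. The model of \cite{AF} has $L=1$, $a=\one$ and no bias. Backpropagation computes
\[
p_L=a,\qquad b_\ell=\phi'(z_\ell)\circ p_\ell,\qquad p_{\ell-1}=W_\ell^\top b_\ell,\qquad g=(b_\ell h_{\ell-1}^\top)_{\ell=1}^L\in\R^P,
\]
where $\circ$ is the entrywise product. The \emph{Gauss--Newton matrix} is $H=\E gg^\top$. It is the Hessian of $\cL$ wherever $f_W=f_*$.\footnote{For ReLU we set $\phi'(0)=0$, and the statement means $\cL(W+\Delta)=\frac12\langle\Delta,H\Delta\rangle+o(|\Delta|^2)$. It follows by dominated convergence whenever $g$ is the gradient of $f_W(x)$ for almost every $x$. This is so if no pre-activation has an atom at $0$. It is also so for the targets of Theorem~\ref{thm:random}, where almost surely a pre-activation vanishes only above a strictly inactive layer. Our results about $H$ do not need this condition.}

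The entries of $H$ are fourth moments of the signals $(h,b)$. These signals are far from Gaussian: in the model of \cite{AF}, each coordinate of $b$ is $0$ or $1$. We observe that their fourth moments may nevertheless be computed as if they were Gaussian. The error consists of cumulant tensors of Frobenius norm $O(\sqrt d)$, which is too small to affect a matrix with $d^2$ rows.

Section~\ref{sec:results} states the results and compares them with earlier work. Section~\ref{sec:method} proves the formula, and Section~\ref{sec:spurious} applies it to spurious minima. The remaining proofs are in the appendix.

\section{Main results and related work}\label{sec:results}

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the trace norm and $\|\cdot\|_2$ for the $L^2$ norm. For a random vector $u$ put $\bar u=\E u$ and $\tilde u=u-\bar u$. Eigenvalues $\lambda_i$ are listed in decreasing order. The \emph{spectral distribution} of a symmetric matrix is the uniform measure on its eigenvalues.

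\begin{assumption}
For a constant $K\ge1$:
\begin{enumerate}
\item All widths, including the input dimension, lie in $[d/K,Kd]$.
\item $\|W_\ell\|\le K$, and $|a|^2$, $|\theta_\ell|^2$ and $\E|x|^2$ are at most $Kd$.
\item The input satisfies the Poincar\'e inequality $\Var F(x)\le K\,\E|\nabla F(x)|^2$ for smooth $F$.
\item $\phi$ is the ReLU, or $\phi$ is \emph{smooth}, meaning that $|\phi(0)|,|\phi'|,|\phi''|,|\phi'''|\le K$.
\end{enumerate}
Constants $C$ depend only on $K$ and $L$.
\end{assumption}

The Poincar\'e inequality holds for Lipschitz images of a standard Gaussian vector, such as the output of a Lipschitz generative network \cite{seddik}. For $0<t\le1$ define
\[
\eps(t)=\frac1d\sum_{\ell,i}\E\Big[p_{\ell,i}^2\,\one\big\{|p_{\ell,i}|>1/t\ \text{ or }\ |z_{\ell,i}|<t\big\}\Big],
\]
dropping the event $|z_{\ell,i}|<t$ when $\phi$ is smooth. This measures the backward signal carried by neurons that are unusually influential or are about to switch. A sequence of networks with $d\to\infty$ is \emph{regular} if $\lim_{t\to0}\limsup_{d\to\infty}\eps(t)=0$.

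\paragraph{A formula for the Hessian.}
Let $\hH$ be the value of $\E gg^\top$ when $(h,b)$ is replaced by a Gaussian vector with the same mean and covariance. By Wick's formula,
\[
\hH=\bar g\bar g^\top+\cO+\cB .
\]
Here $\cO$ is the covariance of $(\bar b_\ell\tilde h_{\ell-1}^\top+\tilde b_\ell\bar h_{\ell-1}^\top)_\ell$, which has rank $O(d)$. The operator $\cB$ acts on $\Delta=(\Delta_1,\dots,\Delta_L)$ by
\begin{equation}\label{eq:B}
(\cB\Delta)_\ell=\sum_{m=1}^L\Big[\Cov(b_\ell,b_m)\,\Delta_m\,\Cov(h_{m-1},h_{\ell-1})+\Cov(b_\ell,h_{m-1})\,\Delta_m^\top\,\Cov(b_m,h_{\ell-1})\Big].
\end{equation}

\begin{theorem}\label{thm:main}
For every network satisfying the standing assumptions and every $0<t\le1$,
\[
\|H-\hH\|_*\le Cd^2\Big(\sqrt{\eps(t)}+t^{-4}d^{-1/2}\Big).
\]
In particular, $\|H-\hH\|_*=o(d^2)$ along every regular sequence.
\end{theorem}

Thus a matrix with $\Theta(d^4)$ entries is determined to leading order by $O(d^2)$ first and second moments. The theorem is deterministic in the weights, so it applies to trained weights whenever the stated bounds hold.

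\paragraph{The skewed spectrum.}
One eigenvalue of size $d^2$, $d$ eigenvalues of size $d$, and $d^2$ eigenvalues of size $1$ each contribute $d^2$ to the trace. A trace norm estimate therefore resolves all three scales.

\begin{corollary}\label{cor:scales}
Along a regular sequence:
\begin{enumerate}
\item[(a)] $\lambda_1(H)=|\bar g|^2+o(d^2)$ and $\lambda_2(H)=o(d^2)$.
\item[(b)] $\sum_{i\le Md}|\lambda_{i+1}(H)-\lambda_i(\cO)|=o(d^2)$ for every fixed $M$. If $\tr\cO=\Omega(d^2)$, then $\Omega(d)$ eigenvalues of $H$ are $\Theta(d)$.
\item[(c)] The L\'evy distance between the spectral distributions of $H$ and $\cB$ tends to $0$.
\end{enumerate}
\end{corollary}

The matrix $H$ is linear in the input law. For a mixture of a fixed number of classes, each satisfying our hypotheses, Theorem~\ref{thm:main} applies class by class. There is then at most one eigenvalue of order $d^2$ per class, in line with the experiments of \cite{sagun,papyan}. Other accounts of the skewed spectrum start from exact or approximate symmetries \cite{AF,AF22,Arj,KR}.

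\paragraph{Deep Gaussian targets.}
Let all widths equal $d$, let $\phi$ be the ReLU, let $\theta_\ell=0$ and $x\sim\cN(0,I)$. Draw the entries of the $W_\ell$ independently from $\cN(0,2/d)$ and those of $a$ from $\cN(0,1)$. Expectations are still over $x$ alone. Put $\mu_\ell=\E z_\ell$ and $\xi_\ell=\E p_\ell$, and define
\begin{equation}\label{eq:rec}
c_1=0,\quad c_{\ell+1}=\frac{\sqrt{1-c_\ell^2}+(\pi-\arccos c_\ell)c_\ell}{\pi},\qquad
r_L=1,\quad r_{\ell-1}=r_\ell\Big(1-\frac{\arccos c_\ell}{\pi}\Big).
\end{equation}
For real $\mu,\xi$, take independent $z\sim\cN(\mu,2-2c_\ell)$ and $p\sim\cN(\xi,1-r_\ell)$, and set
\[
\alpha=\Pr(z>0),\qquad \beta=\xi\,\frac{\partial\alpha}{\partial\mu},\qquad
\Gamma=\text{covariance matrix of }\big(\phi(z)-\alpha z,\ \phi'(z)p-\alpha p-\beta z\big).
\]
Evaluating these at $(\mu_{\ell,i},\xi_{\ell,i})$ gives vectors $\alpha_\ell,\beta_\ell$ and $2\times2$ matrices $\Gamma_{\ell,i}$. Consider the \emph{linear} network
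\begin{equation}\label{eq:lin}
\begin{aligned}
h^\circ_0&=x,& z^\circ_\ell&=W_\ell h^\circ_{\ell-1},& h^\circ_\ell&=\alpha_\ell\circ z^\circ_\ell+\eta_\ell,\\
p^\circ_L&=0,& p^\circ_{\ell-1}&=W_\ell^\top b^\circ_\ell,& b^\circ_\ell&=\alpha_\ell\circ p^\circ_\ell+\beta_\ell\circ z^\circ_\ell+\zeta_\ell,
\end{aligned}
\end{equation}
where the noises $(\eta_{\ell,i},\zeta_{\ell,i})\sim\cN(0,\Gamma_{\ell,i})$ are independent of each other and of $x$. The covariance $\Sigma^\circ$ of $(h^\circ,b^\circ)$ is an explicit polynomial in the $W_\ell$, their transposes and diagonal matrices. Let $\cB^\circ$ be the operator \eqref{eq:B} built from $\Sigma^\circ$.

\begin{theorem}\label{thm:random}
For every fixed $L$, the following hold in probability as $d\to\infty$.
\begin{enumerate}
\item[(a)] The networks are regular, and $\|\cB-\cB^\circ\|_*=o(d^2)$.
\item[(b)] The spectral distributions of $H$ and $\cB^\circ$ converge weakly to the same deterministic law $\nu_L$. The limit for $\cB^\circ$ is unchanged if the $\mu_\ell$ and $\xi_\ell$ are replaced by independent $\cN(0,2c_\ell I)$ and $\cN(0,r_\ell I)$ vectors, independent of the weights.
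\item[(c)] $\lambda_1(H)/d^2\to\frac12\sum_\ell r_{\ell-1}c_\ell$. There are $\Omega(d)$ eigenvalues of size $\Theta(d)$. The mean of $\nu_L$ is $\frac1{2L}\sum_\ell(1-r_{\ell-1})(1-c_\ell)$.
\item[(d)] If $L\ge2$, then $\nu_L([0,\lambda])\ge\lambda^{(1-c_L)/c_L+o(1)}$ as $\lambda\to0$.
\end{enumerate}
\end{theorem}

So the gap between zero and the bulk found in \cite{AF} is absent for deep targets. Since $c_2\approx0.32$, $c_3\approx0.49$, $c_4\approx0.60$ and $c_\ell$ increases, $\nu_L([0,\lambda])/\lambda$ diverges at zero for all $L\ge4$.

Pennington and Worah \cite{PW} computed the Fisher spectrum of random networks with one hidden layer. For deep random networks, Karakida, Akaho and Amari \cite{KAA} derived the mean, the variance and the top eigenvalue, and linear equivalents of the forward pass appear in \cite{schroeder}. To our knowledge, the limiting law for deep networks was not known.

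\paragraph{Finite samples.}
For independent inputs $x_1,\dots,x_N$, the Hessian of the empirical loss at the target is $H_N=\frac1N\sum_s g(x_s)g(x_s)^\top$. Its nonzero eigenvalues are those of the neural tangent kernel matrix divided by $N$.

\begin{theorem}\label{thm:sample}
Take a regular sequence for which the spectral distribution of $\cB$ converges to $\nu$, and let $P/N\to\gamma\in(0,\infty)$. Then the spectral distribution of $H_N$ converges weakly in probability to the law $\mathrm{MP}_\gamma\boxtimes\nu$, whose Stieltjes transform $s(w)$ solves the Marchenko--Pastur equation
\[
s=\int\frac{d\nu(\lambda)}{\lambda(1-\gamma-\gamma ws)-w}.
\]
For deep Gaussian targets this holds with $\nu=\nu_L$.
\end{theorem}

Fan and Wang \cite{FW} treated deep random networks with $N\asymp d$. Benigni and Paquette \cite{BP} reached $N\asymp d^2$ for random networks with one hidden layer.

\paragraph{Kronecker factorization.}
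K-FAC \cite{MG} replaces the $(\ell,m)$ block of $H$ by the map $\Delta\mapsto\E[b_\ell b_m^\top]\,\Delta\,\E[h_{m-1}h_{\ell-1}^\top]$. Martens and Grosse expressed its error through cumulants, but did not expect it to become exact in any limit. Wu et al.\ \cite{Wu} studied a layerwise version as the \emph{decoupling conjecture}.

\begin{corollary}\label{cor:kfac}
Give the network the vector output $Ah_L$ with $\|A\|\le K$, and use the squared loss. Its Gauss--Newton matrix is $H$ with the random readout $a=A^\top y$, where $y\sim\cN(0,I)$ is independent of $x$. Theorem~\ref{thm:main} holds, and $\hH$ is exactly the K-FAC matrix.
\end{corollary}

The relative error of K-FAC therefore vanishes along regular sequences with $\tr H=\Omega(d^2)$, a condition which here requires $\Omega(d)$ outputs. For a scalar output, the transposed term in \eqref{eq:B} can be of leading order. At the target of \cite{AF}, K-FAC places the bulk at $\frac14$, and the transposed term splits it into $\frac14\pm\frac1{2\pi}$.

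\paragraph{Spurious minima and flatness.}
Away from zero loss, $\nabla^2\cL$ has a further term involving the residual $e=f_W-f_*$. The natural scale for the loss is $d$, since the standing assumptions give $\Var f_W=O(d)$.

\begin{theorem}\label{thm:spurious}
(a) Let $L=1$, $a=\one$, $\theta_1=0$, $x\sim\cN(0,I_d)$, and let $\phi$ be the ReLU. Let $f_*(x)=\one^\top\phi(Vx)$, where $V$ has at most $Kd$ rows and $\|V\|\le K$. At every critical point $W$ whose rows have norm at least $1/K$,
\[
\|\nabla^2\cL-\hH\|_*\le Cd^2\big(d^{-1/18}+(\cL/d)^{1/4}\big).
\]
(b) Let $\phi$ be smooth, and let the depth and $f_*\in L^2$ be arbitrary. At every $W$, for $0<t\le1$,
\[
\|\nabla^2\cL-H\|_*\le Cd^2\Big(\sqrt{\cL\,\eps(t)}+t^{-4}\big(|\E e|+\sqrt{\cL/d}\big)\Big).
\]
\end{theorem}

For example, suppose in (b) that $\eps(1/\log d)\le1/d$, as it is when the $p_{\ell,i}$ are uniformly sub-Gaussian. Then $\|\nabla^2\cL-\hH\|_*=o(d^2)$ at all points with $\cL\le d/\log^9d$ and $\E e=0$. The last condition holds once an output bias has been fitted. At such points the leading part of the Hessian is computed from the student and the inputs, with no reference to the labels. Section~\ref{sec:spurious} shows how this accounts for the finding in \cite{AF} that global and spurious minima can be equally flat.

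\paragraph{Proof technique.}
We apply the Poincar\'e inequality repeatedly to polynomials whose derivatives have mean zero. This device is known from higher order concentration \cite{GS} and from the adjusted polynomials of Liu and Li \cite{LL}. It bounds the cumulants of Lipschitz signals. The backward signals of a ReLU network are discontinuous, but in trace norm it suffices to approximate them by Lipschitz signals in mean square.

\section{The method: a cumulant analysis of the Hessian}\label{sec:method}

In this section $a$ may be random, provided that $(x,a)$ satisfies the Poincar\'e inequality and $\E|a|^2\le Kd$. We use two standard consequences of that inequality \cite{Ledoux}. First, each centered moment of a $1$-Lipschitz function is bounded by a constant. Second, the image under a $\Lambda$-Lipschitz map satisfies the inequality for all polynomials with constant $K\Lambda^2$, as one sees by mollifying the map.

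\subsection{Cumulants of Lipschitz signals}

\begin{lemma}\label{lem:cum}
Let $Y\in\R^M$ be centered, with all moments finite and $\Var F(Y)\le\E|\nabla F(Y)|^2$ for every polynomial $F$. Then $\Cov Y\preceq I$, and $\Var\langle B,Y\otimes Y\rangle\le4|B|^2$ for every matrix $B$. The third and fourth cumulant tensors of $Y$ satisfy
\[
|\kappa_3|\le2\sqrt M,\qquad|\kappa_4|\le6\sqrt M .
\]
\end{lemma}

\begin{proof}
Linear $F$ give $\Sigma:=\Cov Y\preceq I$. Hence $\Var\langle B,Y\otimes Y\rangle\le\E|(B+B^\top)Y|^2\le4|B|^2$. Since $\langle\kappa_3(i,\cdot,\cdot),B\rangle=\Cov(Y_i,\langle B,Y\otimes Y\rangle)$, each of the $M$ slices of $\kappa_3$ has norm at most $2$.

For a symmetric $3$-tensor $T$ with slices $T_j$, put $F_T=\langle T,Y^{\otimes3}-3\,\Sigma\otimes Y\rangle$. Then $\partial_jF_T=3\langle T_j,Y\otimes Y-\Sigma\rangle$, so $\Var F_T\le36\sum_j|T_j|^2=36|T|^2$. By the definition of $\kappa_4$, we have $\langle\kappa_4(i,\cdot,\cdot,\cdot),T\rangle=\Cov(Y_i,F_T)$. So each slice of $\kappa_4$ has norm at most $6$.
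\end{proof}

\subsection{Regularizing the backward pass}

Let $T_t$ clip a number to $[-1/t,1/t]$. Let $\sigma_t(z)=\min\{1,\max\{z,0\}/t\}$ for ReLU, and $\sigma_t=\phi'$ for smooth $\phi$. Keep the forward pass and define
\[
p^t_L=a,\qquad b^t_\ell=\sigma_t(z_\ell)\circ T_t(p^t_\ell),\qquad p^t_{\ell-1}=W_\ell^\top b^t_\ell .
\]
A superscript $t$ marks any object built from $(h,b^t)$. Put
\[
\delta=\sum_\ell\big(|b_\ell-b^t_\ell|+|p_\ell-T_t(p^t_\ell)|\big),\qquad S=\sum_\ell|h_\ell|.
\]

\begin{lemma}\label{lem:reg}
As functions of $(x,a)$, the $h_\ell,z_\ell$ are $C$-Lipschitz and the $b^t_\ell,p^t_\ell$ are $Ct^{-2}$-Lipschitz. Moreover $\E\delta^2\le Cd\,\eps(t)$, and $\E\,\delta^2S^{2j}\le Cd^j(d\,\eps(t)+1)$ for $j=1,2$.
\end{lemma}

\begin{proof}
The claim for the forward signals is clear. For the backward signals, use
\[
\mathrm{Lip}(b^t_\ell)\le t^{-1}\mathrm{Lip}(\sigma_t)\,\mathrm{Lip}(z_\ell)+C\,\mathrm{Lip}(p^t_\ell)
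\]
and downward induction on $\ell$.

Let $q_\ell$ be $p_\ell$ multiplied entrywise by the indicator in the definition of $\eps(t)$. Where that indicator vanishes, $T_t(p)=p$ and $\sigma_t(z)=\phi'(z)$. Since $T_t$ is a contraction, the $\ell$th summand of $\delta$ is at most $C|q_\ell|+C|p_\ell-p^t_\ell|$. Induction gives $\delta\le C\sum_\ell|q_\ell|\le C|a|$, and so $\E\delta^2\le Cd\,\eps(t)$ and $\E\delta^4\le Cd^2$.

Finally $S\le C\sqrt d+|\tilde S|$, and $\tilde S$ has bounded moments. Thus $\E\,\delta^2S^{2j}\le Cd^j\E\delta^2+C(\E\delta^4)^{1/2}$.
\end{proof}

\subsection{The formula and the three scales of the spectrum}

For random vectors $u,v$, the identity $uu^\top-vv^\top=(u-v)u^\top+v(u-v)^\top$ gives
\begin{equation}\label{eq:cs}
\|\E uu^\top-\E vv^\top\|_*\le\|u-v\|_2\,(\|u\|_2+\|v\|_2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We pass from $H$ to $H^t$, then to $\hH^t$, then to $\hH$.

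\emph{Step 1.} We have $\|g\|_2,\|g^t\|_2\le Cd$ and $|g-g^t|\le\delta S$. By Lemma~\ref{lem:reg} and \eqref{eq:cs},
\[
\|H-H^t\|_*\le Cd^2\big(\sqrt{\eps(t)}+d^{-1/2}\big).
\]

\emph{Step 2.} Lemma~\ref{lem:cum} applies to $Y=(\tilde h,t^2\tilde b^t)/C$, with $M=O(d)$. Fix a block $(\ell,m)$, and write $u=b^t_\ell$, $v=h_{\ell-1}$, $u'=b^t_m$, $v'=h_{m-1}$. By the moment--cumulant formula, the entry of $H^t-\hH^t$ in row $(i,j)$ and column $(k,l)$ is
\[
\kappa_4(u_i,v_j,u'_k,v'_l)+\bar u_i\kappa_3(v_j,u'_k,v'_l)+\bar v_j\kappa_3(u_i,u'_k,v'_l)+\bar u'_k\kappa_3(u_i,v_j,v'_l)+\bar v'_l\kappa_3(u_i,v_j,u'_k).
\]
The first term is a matrix of rank $O(d^2)$ and Frobenius norm at most $Ct^{-4}\sqrt d$. Each of the others has rank $O(d)$ and Frobenius norm at most $Ct^{-4}d$, because the means have norm $O(\sqrt d)$. Since $\|X\|_*\le\sqrt{\operatorname{rank}X}\,|X|$, we get
\[
\|H^t-\hH^t\|_*\le Ct^{-4}d^{3/2}.
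\]

\emph{Step 3.} Take a Gaussian vector with the mean and covariance of $(h,b,b^t)$, and form $\hat g$ and $\hat g^t$ from it. Every Gaussian vector $G$ satisfies $\E|G|^4\le3(\E|G|^2)^2$. Hence $\|\hat g\|_2,\|\hat g^t\|_2\le Cd$ and $\|\hat g-\hat g^t\|_2\le Cd\sqrt{\eps(t)}$. The same bounds hold for the orthogonal projections onto the first and second Wiener chaos, whose second moments are $\cO,\cO^t$ and $\cB,\cB^t$. By \eqref{eq:cs},
\begin{equation}\label{eq:hat}
\|\hH-\hH^t\|_*+\|\cO-\cO^t\|_*+\|\cB-\cB^t\|_*\le Cd^2\sqrt{\eps(t)} .
\end{equation}
Adding the three steps proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scales}]
We use Lidskii's inequality $\sum_i|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|_*$. Part (c) follows because $\hH-\cB$ has rank $O(d)$ and $P=\Theta(d^2)$.

Let $\omega=Cd^2(\sqrt{\eps(t)}+t^{-4}d^{-1/2})$. By \eqref{eq:hat}, $H$ is within $\omega$ of $\bar g\bar g^\top+\cO^t+\cB^t$ in trace norm. The covariance bound in Lemma~\ref{lem:cum} gives $\|\cB^t\|\le Ct^{-4}$ and $\|\cO^t\|\le Ct^{-4}d$. Letting $d\to\infty$ and then $t\to0$ proves (a).

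Deleting $\cB^t$ moves each eigenvalue by at most $Ct^{-4}$. By interlacing,
\[
\sum_i|\lambda_{i+1}(\bar g\bar g^\top+\cO^t)-\lambda_i(\cO^t)|\le\|\cO^t\|.
\]
This proves the estimate in (b).

Suppose now that $\tr\cO\ge cd^2$. The top $\lceil\varrho d\rceil$ eigenvalues of $\cO$ sum to at most $C\varrho t^{-4}d^2+\omega$. For small $t$, and then small $\varrho$, this is eventually below $cd^2/2$. As $\cO$ has rank $O(d)$ and trace $O(d^2)$, its eigenvalues with index between $\varrho d/2$ and $\varrho d$ are $\Theta(d)$. By the estimate in (b), so are all but $o(d)$ of the corresponding eigenvalues of $H$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kfac}]
Averaging over $y$ sums the Gauss--Newton matrices of the individual outputs. The Poincar\'e inequality tensorizes, so it holds for $(x,A^\top y)$ after enlarging $K$. Since $\E[b\mid x]=0$, we have $\bar b=0$ and $\Cov(b,h)=0$. The Gaussian versions of $b$ and $h$ are thus independent, and $\hH$ factorizes.
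\end{proof}

\section{The spectrum at spurious minima of shallow networks}\label{sec:spurious}

Work in the setting of Theorem~\ref{thm:spurious}(a). Let $W$ have rows $w_1,\dots,w_k$, and let $U$ have rows $u_i=w_i/|w_i|$. Then
\[
\bar b=\tfrac12\one,\qquad \Cov(b,x)=\tfrac1{\sqrt{2\pi}}U,\qquad \Cov(b,b)=\tfrac1{2\pi}\arcsin(UU^\top),
\]
with $\arcsin$ acting entrywise. Therefore
\[
|\bar g|^2=\frac k{2\pi},\qquad\cO\Delta=\tfrac14\one\one^\top\Delta,\qquad
\cB\Delta=\frac1{2\pi}\big(\arcsin(UU^\top)\Delta+U\Delta^\top U\big).
\]
The operator $\cO$ has the eigenvalue $k/4$ with multiplicity $d$.

If $\max_{i\ne j}|u_i^\top u_j|\to0$, the bulk can be diagonalized as well. In this case $\arcsin(UU^\top)$ differs from $UU^\top+(\frac\pi2-1)I$ by $o(\sqrt d)$ in Frobenius norm. So, up to $o(d^2)$ in trace norm,
\[
\cB\Delta=\Big(\frac14-\frac1{2\pi}\Big)\Delta+\frac1{2\pi}U(U^\top\Delta+\Delta^\top U).
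\]
The map $\Delta\mapsto U(U^\top\Delta+\Delta^\top U)$ has the same nonzero eigenvalues as $X\mapsto U^\top UX+XU^\top U$ on symmetric matrices. Let $s_1,\dots,s_d$ be the eigenvalues of $U^\top U$. The bulk then consists of the numbers
\begin{equation}\label{eq:shallow}
\frac14-\frac1{2\pi}+\frac{s_i+s_j}{2\pi}\qquad(i\le j,\ s_i+s_j>0),
\end{equation}
with all remaining eigenvalues equal to $\frac14-\frac1{2\pi}$.

At the four families of minima in \cite{AF}, the loss is bounded and $W$ is a diagonal sign matrix up to entries $O(1/d)$. So $|U^\top U-I|=O(1)$, and \eqref{eq:shallow} gives $\frac14\pm\frac1{2\pi}$ in equal proportions. These spurious minima, like those of \cite{HLS}, are characterized by neurons that point opposite to their targets. Reversing a neuron leaves $U^\top U$ unchanged. This is why the leading part of the spectrum cannot detect such neurons, whether or not the target is orthogonal.

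\begin{proof}[Proof of Theorem~\ref{thm:spurious}(a)]
Here $\eps(t)\le Ct$, so Theorem~\ref{thm:main} with $t=d^{-1/9}$ gives $\|H-\hH\|_*\le Cd^{2-1/18}$. Differentiating $\nabla_{w_i}\cL=\E[e\,\phi'(w_i^\top x)\,x]$ shows that $\nabla^2\cL-H$ is block diagonal, with blocks
\[
R_i=\frac1{\sqrt{2\pi}\,|w_i|}\,\E\big[e\,xx^\top\,\big|\,u_i^\top x=0\big].
\]
Put $e_i(s)=\E[\tilde e\mid u_i^\top x=s]$ and $n_i^2=\E[\tilde e^2\mid u_i^\top x=0]$. Splitting $xx^\top$ into its conditional mean and a centered part gives
\begin{equation}\label{eq:Ri}
\|R_i\|_*\le C\big(d\,|\E e|+d\,|e_i(0)|+\sqrt d\,n_i\big).
\end{equation}
We bound the three terms in turn. Note that $\|U\|\le C$ and $|\nabla f_W|,|\nabla e|\le C\sqrt d$, with gradients taken in $x$. Hence $\|\tilde e\|_2\le C\sqrt d$ and $\sum_i\|u_i^\top\nabla e\|_2^2\le Cd$.

By homogeneity, $\E[ef_W]=0$ at a critical point. So $|\E e|\,\E f_W=|\Cov(e,f_W)|\le C\sqrt d\,\|\tilde e\|_2$. Since $\E f_W\ge d/C$, we get $|\E e|\le C\|\tilde e\|_2/\sqrt d$.

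A Lipschitz function $F$ of one standard Gaussian variable, with values in a Hilbert space, satisfies $|F(0)|^2\le C\|F\|_2(\|F\|_2+\|F'\|_2)$. To see this, integrate the derivative of $(1-s)|F(s)|^2$ over $[0,1]$. Applied to the restrictions of $\tilde e$ to the hyperplanes $u_i^\top x=s$, it gives $n_i\le C(\|\tilde e\|_2+\|u_i^\top\nabla e\|_2)$. Thus $\sum_in_i\le Cd(\|\tilde e\|_2+1)$.

For $j\ge1$, the normalized Hermite polynomials of degree $j$ in the variables $u_i^\top x$ have Gram matrix $(UU^\top)^{\circ j}$. Its norm is at most $\|U\|^2$ by Schur's inequality. Summing over $j$ gives $\sum_i\|e_i\|_2^2\le C\|\tilde e\|_2^2$. Also $\sum_i\|e_i'\|_2^2\le Cd$. Taking $F=e_i$ above, we get $\sum_ie_i(0)^2\le C\sqrt d\,\|\tilde e\|_2$, and so $\sum_i|e_i(0)|\le Cd\,(\|\tilde e\|_2/\sqrt d)^{1/2}$.

Now sum \eqref{eq:Ri} over $i$ and use $\|\tilde e\|_2^2\le\min\{2\cL,Cd\}$.
\end{proof}

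\section{Conclusion}

To leading order, the Hessian of a wide regular network at its target is a function of the first two moments of its signals. The means create the outliers, and the covariances create the bulk through a Kronecker term and a transposed term. Symmetry or randomness of the weights is needed only to evaluate these moments.

The results have three limits. A trace norm bound does not locate individual bulk eigenvalues, so it neither certifies that a critical point is a minimum nor recovers the lower order terms of \cite{AF}. For deep ReLU networks away from zero loss we control only the Gauss--Newton matrix. Finally, our constants grow exponentially with depth, which leaves open the regime where depth and width are comparable.

\begin{thebibliography}{99}\small
\bibitem{Arj} Y. Arjevani. Eigenvalues of the Hessian in deep learning: the origin of symmetry and its breaking. arXiv:2610.09919, 2026.
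\bibitem{AF} Y. Arjevani and M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. NeurIPS, 2020.
\bibitem{AF22} Y. Arjevani and M. Field. Annihilation of spurious minima in two-layer ReLU networks. NeurIPS, 2022.
\bibitem{BZ} Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statistica Sinica} 18, 2008.
\bibitem{BP} L. Benigni and E. Paquette. Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. Preprint, 2025.
\bibitem{BV} H. Bercovici and D. Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.} 42, 1993.
\bibitem{FW} Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS, 2020.
\bibitem{ghorbani} B. Ghorbani, S. Krishnan and Y. Xiao. An investigation into neural net optimization via Hessian eigenvalue density. ICML, 2019.
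\bibitem{GS} F. G\"otze and H. Sambale. Higher order concentration in presence of Poincar\'e-type inequalities. In \emph{High Dimensional Probability VIII}, 2019.
\bibitem{HLS} J. Huang, B. Loureiro and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.
\bibitem{KAA} R. Karakida, S. Akaho and S. Amari. Universal statistics of Fisher information in deep neural networks: mean field approach. AISTATS, 2019.
\bibitem{KR} M. K\"uhn and B. Rosenow. Explaining near-zero Hessian eigenvalues through approximate symmetries in neural networks. arXiv:2607.07845, 2026.
\bibitem{Ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{LL} A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
\bibitem{MG} J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.
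\bibitem{NS} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge, 2006.
\bibitem{papyan} V. Papyan. Traces of class/cross-class structure pervade deep learning spectra. \emph{JMLR} 21, 2020.
\bibitem{PW} J. Pennington and P. Worah. The spectrum of the Fisher information matrix of a single-hidden-layer neural network. NeurIPS, 2018.
\bibitem{sagun} L. Sagun, U. Evci, V. U. G\"uney, Y. Dauphin and L. Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.
\bibitem{schroeder} D. Schr\"oder, H. Cui, D. Dmitriev and B. Loureiro. Deterministic equivalent and error universality of deep random features learning. ICML, 2023.
\bibitem{seddik} M. E. A. Seddik, C. Louart, M. Tamaazousti and R. Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. ICML, 2020.
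\bibitem{Wu} Y. Wu, X. Zhu, C. Wu, A. Wang and R. Ge. Dissecting Hessian: understanding common structure of Hessian in neural networks. arXiv:2010.04261, 2020.
\bibitem{Yang} G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.
\end{thebibliography}

\appendix

\paragraph{Plan of the appendix.}
Appendix~\ref{app:random} computes the covariances of a deep Gaussian target and proves Theorem~\ref{thm:random}. Appendix~\ref{app:sample} proves Theorem~\ref{thm:sample}, and Appendix~\ref{app:smooth} proves Theorem~\ref{thm:spurious}(b).

\section{Deep Gaussian targets and proof of Theorem~\ref{thm:random}}\label{app:random}

Throughout, $\E$ and $\Cov$ refer to the inputs, and limits in $d$ are in probability. We work on the event that $\|W_\ell\|\le3$ for all $\ell$ and $|a|^2\le2d$, whose probability tends to $1$.

\subsection{The coordinates of the signals}

Call the matrices $W_\ell$ and $W_\ell^\top$ \emph{letters}. We use Yang's master theorem and free independence principle \cite{Yang}. The latter is written out with the moment formula for free variables \cite[Lecture~14]{NS}.

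\begin{fact}\label{fact}
Start from finitely many vectors in $\R^d$ whose coordinate tuples are i.i.d.\ Gaussian and independent of the letters. Form finitely many more by multiplying by letters and by applying polynomially bounded functions coordinatewise.
\begin{enumerate}
\item[(i)] The coordinate average of any polynomially bounded function of these vectors converges almost surely to its expectation $\tau$ under a limit law. In this law, a product $Xu$ with a letter $X$ is a centered Gaussian variable plus a correction. The Gaussian families of different letters are independent of each other and of the initial vectors. The Gaussian parts of $Xu$ and $Xu'$ have covariance $2\tau(uu')$. The correction vanishes if $u$ is uncorrelated with the Gaussian parts of all earlier products $X^\top v$.
\item[(ii)] Let $X_1,\dots,X_j$ be letters. Let $\Lambda_1,\dots,\Lambda_j$ be diagonal matrices given by bounded coordinatewise functions of the vectors. Then almost surely
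\begin{equation}\label{eq:nc}
\frac1d\tr(X_1\Lambda_1\cdots X_j\Lambda_j)\to2^{j/2}\sum_\pi\ \prod_{\text{faces }F}\tau\Big(\prod_{\Lambda_i\in F}\Lambda_i\Big).
\end{equation}
Here the factors are placed on a circle, and $\pi$ ranges over noncrossing pairings that match each letter with its transpose. The faces are the regions into which the chords of $\pi$ cut the disc.
\end{enumerate}
\end{fact}

Apply (i) to the forward passes of finitely many jointly Gaussian inputs, followed by their backward passes, regularized or not. No corrections occur. Indeed, by downward induction, $b_\ell$ and $b^t_\ell$ are odd functions of centered Gaussian variables that are independent of all forward variables. So in the limit the $z_\ell$ and the $(p_\ell,p^t_\ell)$ form independent centered Gaussian families, which are also independent across layers. The variances of $z_\ell$ and $p_\ell$ are $2$ and $1$. Between any two independent inputs, their correlations are the numbers $c_\ell$ and $r_\ell$ of \eqref{eq:rec}. By bounded convergence, $\eps(t)$ tends to a Gaussian expectation that vanishes as $t\to0$. This proves regularity.

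The means $\mu_\ell$, $\xi_\ell$ and $\xi^t_\ell=\E p^t_\ell$ differ from averages over $J$ further independent inputs by $O(d/J)$ in mean square. Letting $d\to\infty$ and then $J\to\infty$ gives the first two of the following properties.
\begin{enumerate}
\item[(P1)] The empirical law of the coordinates of the means and signals converges, with second moments, to a centered Gaussian law. In it, $\mu_\ell,\xi_\ell,\tilde z_\ell,\tilde p_\ell$ are independent, with variances $2c_\ell$, $r_\ell$, $2-2c_\ell$ and $1-r_\ell$. All centered signals, regularized or not, are independent of all means. Centered signals of independent groups of inputs are independent.
\item[(P2)] Formula \eqref{eq:nc} remains valid when the $\Lambda_i$ also involve bounded continuous functions of the means. (Replacing the means by averages changes these bounded factors by a small multiple of $\sqrt d$ in Frobenius norm.)
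\item[(P3)] For bounded continuous $F$, we have $\frac1d\sum_i\big(\E F(\tilde z_{\ell,i},\tilde p_{\ell,i})-\tau(F)\big)^2\to0$.
\end{enumerate}
For (P3), write the square using two independent inputs and apply (P1).

\subsection{The nonlinear parts of different neurons are uncorrelated}

Fix $t$. Using conditional expectations in the limit law, define the bounded continuous functions
\[
\alpha^t_\ell=\tau\big(\sigma_t(z_\ell)T_t'(p^t_\ell)\,\big|\,\mu_\ell,\xi^t_\ell\big)\quad(\ell<L),\qquad
\beta^t_\ell=\tau\big(\sigma_t'(z_\ell)T_t(p^t_\ell)\,\big|\,\mu_\ell,\xi^t_\ell\big).
\]
Evaluate them at the coordinates of the means, and set $\alpha^t_L=\alpha_L$. For the true signals define
\[
\eta_\ell=\tilde h_\ell-\alpha_\ell\circ\tilde z_\ell,\qquad
\zeta^t_\ell=\tilde b^t_\ell-\alpha^t_\ell\circ\tilde p^t_\ell-\beta^t_\ell\circ\tilde z_\ell .
\]
Regard $x$ as belonging to layer $0$.

\begin{lemma}\label{lem:uncor}
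Let $F,G$ be among the vectors $x,\eta_\ell,\zeta^t_\ell$. Then $\Cov(F,G)$ is within $o(\sqrt d)$, in Frobenius norm, of a diagonal matrix. That matrix may be taken to be zero if $F$ and $G$ belong to different layers.
\end{lemma}

\begin{proof}
We may assume $F\ne x$. Let $x_\rho$ be a standard Gaussian vector with $\Cov(x,x_\rho)=\rho I$. Gaussian interpolation for Lipschitz maps gives
\begin{equation}\label{eq:interp}
\Cov(F,G)=\int_0^1\E\big[\nabla F(x)\,\nabla G(x_\rho)^\top\big]\,d\rho .
\end{equation}

\emph{The Jacobians.} We have $\nabla z_1=W_1$ and $\nabla z_{\ell+1}=W_{\ell+1}\diag(\phi'(z_\ell))\nabla z_\ell$. Also $\nabla p^t_L=0$ and
\[
\nabla p^t_{\ell-1}=W_\ell^\top\Big(\diag\big(\sigma_t(z_\ell)T_t'(p^t_\ell)\big)\nabla p^t_\ell+E_\ell\nabla z_\ell\Big),\qquad E_\ell=\diag\big(\sigma_t'(z_\ell)T_t(p^t_\ell)\big).
\]
So these Jacobians are sums of \emph{words}, that is, products of letters separated by bounded diagonal matrices. The letters of $\nabla z_\ell$ are $W_\ell,\dots,W_1$. Those of a word in $\nabla p^t_\ell$ are $W_{\ell+1}^\top,\dots,W_m^\top,W_m,\dots,W_1$ for some $m>\ell$. Within a word, a letter is adjacent to its transpose only in $W_m^\top E_mW_m$, and $\tau(E_m)=0$ because $T_t$ is odd.

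By the choice of $\alpha,\alpha^t,\beta^t$, both $\nabla\eta_\ell$ and $\nabla\zeta^t_\ell$ are sums of terms $\Theta w$. Here $w$ is a word, and $\Theta$ is a bounded diagonal matrix whose limit variable has conditional expectation zero given the means. Hence the integrand in \eqref{eq:interp} is a sum of terms
\[
Y=\Theta_1w_1w_2^\top\Theta_2,
\]
where $w_2$ and $\Theta_2$ are absent if $G=x$.

\emph{The pairings.} Let $Y'$ be the same term for an independent pair of inputs with correlation $\rho'$. Expand $\frac1d\tr(YY'^\top)$ by \eqref{eq:nc}, and consider a pairing of nonzero weight.

No chord has both ends in one word. Otherwise that word would contain two adjacent paired letters, enclosing a face of weight $\tau(E_m)=0$. So every chord inside $Y$ joins $w_1$ to $w_2^\top$.

Suppose some chord joins $Y$ to $Y'^\top$. If the first and last letters of $Y$ were both paired inside $Y$, they would be paired with each other, since chords do not cross. No chord could then leave $Y$. So one of them is paired with a letter of $Y'^\top$. By symmetry assume that it is the first, as it must be when $G=x$. This chord separates $\Theta_1$ from the rest of $Y$. All other factors in the face of $\Theta_1$ therefore depend only on the means and the primed inputs. By (P1) that face has weight zero, a contradiction.

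Only one pairing can remain: the one that matches $w_1$ with $w_2^\top$ in nested order, and likewise in $Y'$. It requires $w_1$ and $w_2$ to have the same letters, so that $F$ and $G$ lie in the same layer.

\emph{Conclusion.} Let $\chi(\rho)$ be the weight of the chords and inner faces of this pairing within $Y$, or $0$ if there is no such pairing. Put $Y_0=\chi(\rho)\Theta_1\Theta_2$, a diagonal matrix. The normalized traces of $YY'^\top$, $YY_0'^\top$, $Y_0Y'^\top$ and $Y_0Y_0'^\top$ all tend to $\chi(\rho)\chi(\rho')\tau(\Theta_1\Theta_2\Theta_1'\Theta_2')$. By bounded convergence,
\[
\frac1d\Big|\int_0^1\E(Y-Y_0)\,d\rho\Big|^2=\iint\frac1d\,\E\tr\big((Y-Y_0)(Y'-Y_0')^\top\big)\,d\rho\,d\rho'\to0 .\qedhere
\]
\end{proof}

\subsection{Identifying the covariances}

Put $\zeta_\ell=\tilde b_\ell-\alpha_\ell\circ\tilde p_\ell-\beta_\ell\circ\tilde z_\ell$. Omitting the layer index,
\[
\zeta-\zeta^t=(\tilde b-\tilde b^t)-\alpha^t\circ(\tilde p-\tilde p^t)-(\alpha-\alpha^t)\circ\tilde p-(\beta-\beta^t)\circ\tilde z .
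\]
We claim that $\E|\zeta-\zeta^t|^2/d\to0$ as $d\to\infty$ and then $t\to0$.
\begin{itemize}
\item Lemma~\ref{lem:reg} handles the first two terms.
\item In the limit law, $\alpha^t\to\alpha$ boundedly in probability. The $\tilde p_i^2$ are uniformly integrable over $(i,x)$ by (P1). This handles the third term.
\item We have $\beta^t=\tau(\sigma_t'(z)\mid\mu)\,\tau(T_t(p^t)\mid\xi^t)$. The first factor tends uniformly to $\partial\alpha/\partial\mu$, and the second tends to $\xi$ in $L^2$. Since $\Var z_i\le C$, this handles the fourth term.
\end{itemize}

Let $Z=(x,\eta_1,\zeta_1,\dots,\eta_L,\zeta_L)$. By Lemma~\ref{lem:uncor} and \eqref{eq:cs}, $\Cov Z$ is within $o(d)$ in trace norm of a block diagonal matrix, with one block $I$ for $x$ and one $2\times2$ block per neuron. Taking the block diagonal part contracts the trace norm, so $\Cov Z$ is within $o(d)$ of its own block diagonal part.

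By (P3) and uniform integrability, the blocks of neurons with $|\mu_{\ell,i}|,|\xi_{\ell,i}|\le R$ differ from the $\Gamma_{\ell,i}$ by $o(d)$ in total. For any other neuron, both matrices have trace at most $C(1+\xi_{\ell,i}^2+\Var p_{\ell,i})$. These traces sum to $o_R(1)d$, where $o_R(1)\to0$ as $d\to\infty$ and then $R\to\infty$. Thus $\Cov Z$ agrees, to $o(d)$ in trace norm, with the covariance of the input and noise in \eqref{eq:lin}.

By construction, the centered true signals solve \eqref{eq:lin} with $Z$ as input and noise. Clip the $\xi_\ell$ to $[-R,R]$ in the coefficients $\beta_\ell$. The forward equations do not involve $\beta$, and the coordinates of $z$ and $z^\circ$ have bounded variance. So clipping changes either solution by $o_R(1)d$ in mean square. The clipped solution map has norm at most $CR$. Letting $d\to\infty$ and then $R\to\infty$, we find that the covariance $\Sigma$ of $(h,b)$ satisfies $\|\Sigma-\Sigma^\circ\|_*=o(d)$.

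The maps $\Delta\mapsto X\Delta Y$ and $\Delta\mapsto X\Delta^\top Y$ both have trace norm $\|X\|_*\|Y\|_*$. Hence
\begin{equation}\label{eq:cont}
\|\cB-\cB^\circ\|_*\le C(\|\Sigma\|_*+\|\Sigma^\circ\|_*)\,\|\Sigma-\Sigma^\circ\|_*=o(d^2).
\end{equation}
This proves (a).

\subsection{The limiting law}

Clip the $\xi_\ell$ to $[-R,R]$ in both $\beta$ and $\Gamma$, and call the resulting operator $\cB^\circ_R$. The change in $\Gamma$ costs at most $CR^2\sum_{|\xi_{\ell,i}|>R}(1+\xi_{\ell,i}^2)=o_R(1)d$ in the trace norm of $\Sigma^\circ$, because the limit law of $\xi$ is Gaussian. As in \eqref{eq:cont}, $\|\cB^\circ-\cB^\circ_R\|_*=o_R(1)d^2$.

The operator $\cB^\circ_R$ is bounded. Each block of each of its powers is a finite sum of maps $\Delta\mapsto X\Delta Y$ and $\Delta\mapsto X\Delta^\top Y$, where $X$ and $Y$ are products of letters and bounded continuous functions of the means. These maps have traces $\tr X\tr Y$ and $\tr(XY^\top)=O(d)$, respectively. By (P2), every moment of the spectral distribution of $\cB^\circ_R$ converges, to a limit computed by \eqref{eq:nc}. The limits are the same for independent Gaussian means, which may be taken as initial vectors in Fact~\ref{fact}.

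By Lidskii's inequality, the resulting laws are Cauchy in the $1$-Wasserstein distance as $R\to\infty$. The spectral distributions of $\cB^\circ$ and $\cB$ converge to their limit $\nu_L$ in that distance. Corollary~\ref{cor:scales}(c) now gives (b).

For (c), Fact~\ref{fact} with one input and with two independent inputs gives
\[
\E|h_{\ell-1}|^2/d\to1,\qquad|\bar h_{\ell-1}|^2/d\to c_\ell,\qquad\E|b_\ell|^2/d\to\tfrac12,\qquad|\bar b_\ell|^2/d\to\tfrac12r_{\ell-1}.
\]
Since $\|\Cov h\|\le C$, we have $|\Cov(b,h)|^2=O(d)$. Hence
\[
|\bar g|^2=\sum_\ell|\bar b_\ell|^2|\bar h_{\ell-1}|^2+o(d^2),\qquad
\tr\cB=\sum_\ell\E|\tilde b_\ell|^2\,\E|\tilde h_{\ell-1}|^2+O(d).
\]
The first layer alone gives $\tr\cO\ge d\,|\bar b_1|^2=\Omega(d^2)$. Now apply Corollary~\ref{cor:scales}.

For (d), consider the rows $i$ of $W_L$ with $|a_i|\le1$ and $\alpha_{L,i}\le\lambda/4$. In the limit law, $\alpha_L=\Phi\big(\sqrt{c_L/(1-c_L)}\,u\big)$, where $\Phi$ is the normal distribution function and $u\sim\cN(0,1)$ is independent of $a$. So the proportion of such rows tends to $\lambda^{(1-c_L)/c_L+o(1)}$. By (P3) and the concentration of $|h_{L-1}|^2/d$ at $1$, the principal submatrix of $H$ on the weights in these rows has mean diagonal entry at most $\lambda/4+o(1)$. At least half of its eigenvalues are therefore at most $\lambda$. By Cauchy interlacing, $H$ has at least as many eigenvalues in $[0,\lambda]$. The bound passes to the weak limit because this interval is closed. \qed

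\section{Finite samples and proof of Theorem~\ref{thm:sample}}\label{app:sample}

We use the following theorem of Bai and Zhou \cite[Theorem~1.1]{BZ}. Let $X\in\R^P$ be a random vector such that $\E XX^\top$ has bounded norm and limiting spectral distribution $\nu$. Suppose that $\Var(X^\top BX)=o(P^2)$ for all deterministic $B$ of bounded norm. If $P/N\to\gamma$, then the sample second moment matrix of $N$ independent copies of $X$ has limiting spectral distribution $\mathrm{MP}_\gamma\boxtimes\nu$.

Fix $t$, and let $X$ be the centered version of $(\tilde b^t_\ell\tilde h_{\ell-1}^\top)_\ell$. By Lemma~\ref{lem:cum}, $\|\Cov X\|=O(1)$. The difference $\Cov X-\cB^t$ is the fourth cumulant term from the proof of Theorem~\ref{thm:main}, so its trace norm is $O(d^{3/2})$. The form $X^\top BX$ is a polynomial in $Y=(\tilde h,\tilde b^t)$ whose gradient has norm at most $C\|B\|\,|X|\,|Y|$. The Poincar\'e inequality gives $\Var(X^\top BX)=O(d^3)=o(P^2)$.

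Given any subsequence of dimensions, pass to a further one along which the spectral distribution of $\cB^t$ converges to some $\nu^t$ for every $t\in\{1,\frac12,\frac13,\dots\}$. The vector $g^t-X$ lies in a fixed subspace of dimension $O(d)$. So $H^t_N$ differs from the sample second moment matrix of $X$ by a matrix of rank $O(d)$, and its spectral distribution converges to $\mathrm{MP}_\gamma\boxtimes\nu^t$.

As in Step~1 of the proof of Theorem~\ref{thm:main}, $\E\|H_N-H^t_N\|_*\le Cd^2(\sqrt{\eps(t)}+d^{-1/2})$. By \eqref{eq:hat}, $\nu^t\to\nu$ as $t\to0$. Free multiplicative convolution is weakly continuous \cite{BV}, so letting $t\to0$ proves the theorem. For Gaussian targets, pass to subsequences along which the limits in Theorem~\ref{thm:random} hold almost surely, and condition on the weights. \qed

\section{Smooth activations and proof of Theorem~\ref{thm:spurious}(b)}\label{app:smooth}

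We have $\nabla^2\cL-H=\E[e\,\nabla_W^2f_W]$. Put $D_\ell=\diag\phi'(z_\ell)$ and $J_{\ell m}=W_\ell D_{\ell-1}\cdots W_{m+1}D_m$, with $J_{\ell\ell}=I$. In the direction $\Delta$, the derivative of $z_\ell$ is $\dot z_\ell=\sum_{m\le\ell}J_{\ell m}\Delta_mh_{m-1}$. The second derivative of $f_W$ is
\[
\sum_{\ell\ge1}\dot z_\ell^\top\diag\big(p_\ell\circ\phi''(z_\ell)\big)\dot z_\ell+2\sum_{\ell\ge2}(\Delta_\ell^\top b_\ell)^\top D_{\ell-1}\dot z_{\ell-1}.
\]
Up to permutations of rows and columns and transposition, $\nabla_W^2f_W$ is therefore a sum of $O(1)$ blocks $M\otimes uv^\top$ of two kinds. In the first, $M=J_{\ell m}^\top\diag(p_\ell\circ\phi''(z_\ell))J_{\ell m'}$, and $u,v$ are forward signals. In the second, $M=D_{\ell-1}J_{\ell-1,m}$, $u=b_\ell$, and $v$ is a forward signal.

Replace $p_\ell$ by $T_t(p^t_\ell)$ and $b_\ell$ by $b^t_\ell$. For each $x$, this changes a block by at most $C(\sqrt d\,\delta S^2+d\,\delta S)$ in trace norm. By Lemma~\ref{lem:reg} and the Cauchy--Schwarz inequality, $\E[e\nabla_W^2f_W]$ changes by at most
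\[
C\|e\|_2\big(d^2\sqrt{\eps(t)}+d^{3/2}\big).
\]

After the replacement, $\|M\|\le C/t$. Moreover $M$, in Frobenius norm, and $u$ are $Ct^{-2}$-Lipschitz in $x$, and $v$ is $C$-Lipschitz. Write
\[
uv^\top=\E[uv^\top]+\bar u\tilde v^\top+\tilde u\bar v^\top+Q,\qquad Q=\tilde u\tilde v^\top-\E[\tilde u\tilde v^\top].
\]
We bound the four contributions to $\E[eM\otimes uv^\top]$. We use that $|\E[sY]|^2\le\|\Cov Y\|\,\E s^2$ for a centered vector $Y$ and a scalar $s$.

Taking $Y=\tilde M$ and $s=e$ gives $|\E[eM]|\le Ct^{-2}(\sqrt d\,|\E e|+\|e\|_2)$. Since $\|\E uv^\top\|_*\le Cd$, the first contribution has trace norm at most $Ct^{-2}(d^2|\E e|+d^{3/2}\|e\|_2)$.

For $Y\in\{\tilde u,\tilde v,Q\}$, Lemma~\ref{lem:cum} gives $\|\Cov Y\|\le Ct^{-4}$. Taking $s=eM_{ij}$ and summing over $i,j$ gives
\[
|\E[eM\otimes Y]|\le Ct^{-3}\sqrt d\,\|e\|_2 .
\]
The contribution of $Q$ has this Frobenius norm and rank $O(d^2)$. The other two have an extra factor $O(\sqrt d)$ from $\bar u$ or $\bar v$, and rank $O(d)$. Each therefore has trace norm at most $Ct^{-3}d^{3/2}\|e\|_2$. Since $\|e\|_2^2=2\cL$, the proof is complete. \qed

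\end{document}
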